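# Regularized Approximate Linear Programming from Single Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

$L_1$-regularized approximate linear programs can select among a very large number of features, but their error bound requires every sampled constraint to be accurate. When the transitions are noisy and each state is sampled once, the error does not vanish with more data. We remove this requirement by replacing the sampled constraints with calibrated forecasts. The resulting bound has the same leading term as the bound of Petrik, Taylor, Parr and Zilberstein. With $N$ single transitions and coverage coefficient $C$, its statistical error is of order $(C/N)^{1/4}$ and is logarithmic in the number of features. The method runs in polynomial time, and it suffices that the features approximate the optimal state and action values. The approximation error in the value bound is not amplified by $C$. We also show that the dependence on $N$ and $C$ is optimal up to logarithmic factors.

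## 1. Introduction

Large Markov decision processes (MDPs) are usually solved by approximating the value function with a linear combination of features. Because good features are hard to identify, it is attractive to supply many and let the algorithm choose. Petrik et al. (2010) proposed the $L_1$-regularized approximate linear program (RALP) for this purpose. Their main theorem bounds its error by an approximation term and three sampling terms.

One of the sampling terms is the largest error in an estimated constraint. It is small only if the model is known, the dynamics are nearly deterministic, or many successors are drawn from every sampled state. Recorded data typically contain one successor per state and action, as do the pendulum experiments of Petrik et al. With such data, RALP is not consistent. This paper shows that single transitions suffice once the constraints are constructed differently.

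The construction rests on two ideas. First, we forecast the expected next feature vector by a probability distribution over sampled states. The forecasts define a finite MDP, so errors propagate through a contraction. They are calibrated against the features and against themselves, which makes them accurate for every representable function whose backup is also representable. Second, each forecast uses only states that are processed later. The distributions under which errors will propagate are therefore known in advance, and the later forecasts can be calibrated under each of them.

Noise in approximate linear programs has previously been reduced by averaging over nearby states (Taylor & Parr, 2012; Pazis & Parr, 2013). This requires smoothness and a sample that is exponential in the dimension of the state space. Other methods for single transitions need representable density ratios (Zhan et al., 2022), a sparse linear transition model (Hao et al., 2021), or representable values for all policies (Zheng, 2026).

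The closest guarantee is that of Xie & Jiang (2021). Under bounded transition densities, their tournament needs only a finite class $\mathcal F$ that approximates the optimal action values. For accuracy $\eta$ it uses on the order of $\eta^{-4}\log|\mathcal F|$ samples and compares all pairs in $\mathcal F$. For a net of the $L_1$ ball with $d$ features, this amounts to about $\eta^{-6}\log d$ samples and time $d^{O(1/\eta^2)}$. We also require features for the state values. In return, we need $\tilde O(\eta^{-4})$ samples and polynomial time, and our coverage assumption concerns only expected features.

Section 2 introduces the notation, and Section 3 reviews RALP and its error bound. Section 4 describes the calibrated program. Section 5 states the new sampling bounds, and Section 6 gives lower bounds. Section 7 discusses related techniques and open issues. The proofs are in the appendix.

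## 2. Framework and Notation

An MDP is a tuple $(\mathcal S,\mathcal A,P,r,\gamma)$ with a possibly infinite state space, $A=|\mathcal A|$ actions, rewards $r(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. We write $P_af(s)$ for the expectation of $f$ under $P(\cdot\mid s,a)$. The *backup* of a value function $v$ is
$$L_av(s)=r(s,a)+\gamma P_av(s).$$
The optimal values satisfy $q^*(s,a)=L_av^*(s)$ and $v^*(s)=\max_aq^*(s,a)$. For a distribution $\rho$, the $L_1(\rho)$ and $L_2(\rho)$ norms are denoted by $\|\cdot\|_{1,\rho}\le\|\cdot\|_{2,\rho}$.

We are given state features $\phi(s)\in[-1,1]^d$ and state-action features $x(s,a)\in[-1,1]^{d'}$. The latter may simply be one copy of $(1,\phi)$ for each action. Let $D=d+d'+2$.

**Definition 1.** The *representable* functions for a regularization coefficient $\psi\ge0$ are
$$\mathcal M(\psi)=\{w_0+w^\top\phi:\|w\|_1\le\psi\},\qquad \mathcal Q(\psi)=\{\theta_0+\theta^\top x:\|\theta\|_1\le1+\psi\}.$$
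The constants $w_0$ and $\theta_0$ are unrestricted.

## 3. Regularized Approximate Linear Programming

RALP adds an $L_1$ constraint to the approximate linear program analyzed by de Farias & Van Roy (2003). Suppose that each sampled pair $(s,a)$ has $n$ successors $s'_1,\dots,s'_n$, and let $\bar\rho$ be an empirical version of $\rho$. The estimated RALP is
$$\min_{v\in\mathcal M(\psi)}\ \bar\rho^\top v\qquad\text{s.t.}\qquad v(s)\ge r(s,a)+\frac\gamma n\sum_{i=1}^nv(s_i').$$
Petrik et al. (2010) show that its solution satisfies
$$\|v_{\rm RALP}-v^*\|_{1,\rho}\le\frac{2}{1-\gamma}\min_{v\in\mathcal M(\psi)}\|v-v^*\|_\infty+2\epsilon_c+\frac{3\epsilon_s+2\epsilon_p}{1-\gamma}.\tag{1}$$
Here $\epsilon_c$ accounts for the estimated objective, $\epsilon_p$ for the missing constraints, and $\epsilon_s$ for the noise in the included constraints.

The term $\epsilon_s$ reflects a real weakness, as Taylor & Parr (2012) observed. Consider states $(o,\upsilon)\in\{0,1\}\times[0,1]$, one action, reward $o$, uniformly distributed successors, and the single feature $o$. Then $v^*=o+\gamma/(2(1-\gamma))$ belongs to $\mathcal M(1)$. For any fixed $n$, a large sample contains, for each value of $o$, a state whose successors all have $o=1$. These constraints force $v\ge o+\gamma/(1-\gamma)$. The error is thus eventually at least $\gamma/(2(1-\gamma))$.

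## 4. Calibrated Approximate Linear Programming

In this section, we construct constraints that do not need to be individually accurate. We use the following samples.

**Definition 2.** *Single-transition samples* consist of $N$ states, from which we form disjoint blocks $S_1,\dots,S_{T+1}$ of $M$ states each. Given all the states and their features, each state independently receives a uniformly random action, its reward, and one successor. Repeated states are treated as separate entries.

The states may be chosen deterministically. Data with a successor for every action reduce to this case by subsampling. Let $\Phi_t$ be the matrix with rows $\phi(s)^\top$ for $s\in S_t$, and let $\bar\rho$ be uniform on $S_1$.

The method has parameters $C\ge1$, $\xi\in[0,1]$ and $\delta\in(0,1)$. Define
$$\Delta_C=\Big\{p\in\mathbb R^M:0\le p_j\le \frac CM,\ \sum_jp_j=1\Big\},\qquad \iota=\ln\frac{8NAD^2}{\delta},\qquad\lambda=\sqrt{\frac{M\iota}{C}}.$$
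We assume that $M\ge4C\iota$, so that $\lambda p_j\le1/2$ for all $p\in\Delta_C$.

**Forecasts.** The *outcome* of a transition is $y=(r(s,a),\phi(s'))$, and its mean is $\bar y(s,a)=(r(s,a),P_a\phi(s))$. A *forecast* for a state in $S_t$ is a point
$$\omega=(\hat r,p,u)\in\Omega=[0,1]\times\Delta_C\times[-\xi,\xi]^d.$$
It consists of a reward, a distribution on the next block, and a small correction. It predicts the outcome
$$m(\omega)=(\hat r,\ \Phi_{t+1}^\top p+u).$$

**Tests.** Each block has a finite set $G_t\subset\Delta_C$ of weightings, starting with $G_1=\{\bar\rho\}$. At a pair $(s,a)$, let $z(\omega)=(1,x(s,a),m(\omega))\in[-2,2]^D$. A *test* $k$ consists of a weighting $g^k\in G_t$, a coordinate $\alpha$ of $z$, a coordinate $\beta$ of $y$, and a sign $\sigma$. Its score is
$$h_k(\omega,y)=\frac\sigma6\,z_\alpha(\omega)\,\big(y-m(\omega)\big)_\beta .$$
Scores lie in $[-1,1]$ whenever $\|y\|_\infty\le1$.

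**Constructing the constraints.** Process the blocks $t=1,\dots,T$ in order. At the start of a block, give each test the weight $W_k=1$. For the $j$-th state $s$ of the block, do the following.

1. For each action $a$, find forecasts $\omega^a_1,\dots,\omega^a_J$ such that
$$\frac1J\sum_{i=1}^J\sum_kW_k\,\lambda g^k_j\,h_k(\omega_i^a,y)\le\frac1M\sum_kW_k\qquad\text{for all }y\in m(\Omega).\tag{2}$$
Record their average $\tilde\omega_{s,a}=(\tilde r_{s,a},\tilde p_{s,a},\tilde u_{s,a})$.
2. Read the sampled action $a_j$ and outcome $y_j$. Multiply each $W_k$ by $1+\lambda g_j^kX_{k,j}$, where $X_{k,j}=\frac1J\sum_ih_k(\omega_i^{a_j},y_j)$.

At the end of the block, set $G_{t+1}=\{\tilde p_{s,a}:s\in S_t,\ a\in\mathcal A\}$. Appendix B shows that projected gradient steps always achieve (2) in polynomial time.

**The program.** The *calibrated program* has one variable for each sampled state:
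$$\begin{aligned}\min_V\quad&\textstyle\sum_sV(s)\\ \text{s.t.}\quad&V(s)\ge\tilde r_{s,a}+\gamma\,\tilde p_{s,a}^\top V|_{S_{t+1}}&&t\le T,\ s\in S_t,\ a\in\mathcal A,\\&V(s)=0&&s\in S_{T+1}.\end{aligned}\tag{3}$$
Its solution $\hat v$ can be computed by backward induction. Features are then selected by the regularized fit
$$\tilde v_\psi\in\arg\min_{v\in\mathcal M(\psi)}\|v-\hat v\|_{2,\bar\rho}.\tag{4}$$
Only this last step, a convex quadratic program, depends on $\psi$.

## 5. Sampling Bounds

This section shows that the calibrated program eliminates the error due to noisy constraints. We first state generic assumptions on the sampled states, and then give conditions under which they hold.

**Assumption 1 (Feature Coverage).** For all $t\le T$, $s\in S_t$ and $a\in\mathcal A$, some $p\in\Delta_C$ satisfies
$$\|P_a\phi(s)-\Phi_{t+1}^\top p\|_\infty\le\xi .$$

The assumption requires each expected next feature vector to be close to a well-spread average of sampled feature vectors. The weights $p$ need not be known.

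**Assumption 2 (Objective Estimation).** For all $\psi\ge0$ and $f\in\mathcal M(2\psi)$, we have $\|f\|_{2,\rho}\le\|f\|_{2,\bar\rho}+\epsilon_c(\psi)$.

Independently sampled states satisfy both assumptions under the following condition.

**Proposition 1.** *Draw the states of $S_1$ from $\rho$ and the other states from $\mu$, all independently. Suppose that for each $(s,a)$ there is a distribution $\nu\le C_0\mu$ with*
$$\|P_a\phi(s)-\mathbb E_\nu\phi\|_\infty\le\xi_0\le1/2.\tag{5}$$
*If $M\ge64C_0\iota$, then with probability at least $1-\delta$, Assumptions 1 and 2 hold with*
$$C=2C_0,\qquad\xi=\xi_0+4\sqrt{C_0\iota/M},\qquad\epsilon_c(\psi)=5\psi(\iota/M)^{1/4}.$$
*Condition (5) holds in each of the following cases.*

*(a) $P(\cdot\mid s,a)\le C_0\mu$ for all $(s,a)$. Here $\xi_0=0$.*

*(b) The features are $K_\phi$-Lipschitz, every ball of radius $c$ has $\mu$-measure at least $1/C_0$, and $\xi_0=cK_\phi\le1/2$.*

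Case (a) is the transition assumption of Xie & Jiang (2021) and involves no metric or dimension. Case (b) corresponds to the covering assumption of Petrik et al. (2010).

The quantity that replaces $\epsilon_s$ measures how well the backup of a *single* function can be represented. For a weighting $g$ of a block $(s_1,\dots,s_M)$, let $\|f\|_g^2=\sum_jg_j\frac1A\sum_af(s_j,a)^2$. Define
$$\epsilon_b(v,\psi)=\max_{t\le T}\ \max_{g\in\Delta_C}\ \min_{q\in\mathcal Q(\psi)}\|q-L_\cdot v\|_g ,$$
where the norm is taken on $S_t$. In particular,
$$\epsilon_b(v,\psi)\le\min_{q\in\mathcal Q(\psi)}\|q-q^*\|_\infty+\gamma\|v-v^*\|_\infty.\tag{6}$$
We can now state the main result.

**Theorem 2 (Single-Transition Error Bound).** *Suppose that Assumptions 1 and 2 hold. With probability at least $1-\delta$, simultaneously for all $\psi\ge0$ and all $v\in\mathcal M(\psi)$,*
$$\|\hat v-v^*\|_{2,\bar\rho}\le\frac{2\gamma}{1-\gamma}\|v-v^*\|_\infty+\frac{E}{1-\gamma},\tag{7}$$
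$$\|\tilde v_\psi-v^*\|_{2,\rho}\le\frac{2}{1-\gamma}\|v-v^*\|_\infty+\epsilon_c(\psi)+\frac{E}{1-\gamma},\tag{8}$$
*where*
$$E=\gamma\psi\xi+\sqrt A\,\epsilon_b(v,\psi)+14\sqrt A\,(1+\psi)\Big(\frac{C\iota}{M}\Big)^{1/4}+\gamma^T.$$
*The program (3) is constructed and solved in a number of arithmetic operations polynomial in $N$, $A$ and $D$.*

The proof is in Appendix A.1. Bound (8) has the same leading term as (1) and holds in a stronger norm. Transition noise enters only through the third term of $E$, which vanishes as the number of states grows. By (6), the uniform approximation errors are not multiplied by any function of $C$. Since $\hat v$ does not depend on $\psi$, it attains the best trade-off in (7) without tuning the regularization coefficient.

The theorem also applies to the richer samples used in (1). If each pair has $n$ additional independent successors, append the reward and their average feature vector to $x(s,a)$. The empirical backup of any $v\in\mathcal M(\psi)$ then belongs to $\mathcal Q(\psi)$. Hence $\epsilon_b(v,\psi)$ is at most the largest constraint estimation error for that one function. It is zero when exact expectations are available.

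For independent samples we obtain an explicit rate, and a policy that can be executed without a model. Let $\hat q(s,a)=\tilde r_{s,a}+\gamma\tilde p_{s,a}^\top\hat v|_{S_{t+1}}$ for $s\in S_t$. Let $\tilde q$ minimize $\|q-\hat q\|_{\bar\rho}$ over $\mathcal Q(\psi)$, and let $\pi$ be greedy with respect to $\tilde q$.

**Corollary 3.** *Suppose that the states are drawn independently from $\rho$ and that $P(\cdot\mid s,a)\le C_0\rho$ for all $(s,a)$. Suppose that $v^*$ and $q^*$ are within $\epsilon$ of $\mathcal M(\psi)$ and $\mathcal Q(\psi)$ in the maximum norm. Take $T=\lceil\ln N/(1-\gamma)\rceil$, assume that $M=\lfloor N/(T+1)\rfloor\ge64C_0\iota$, and set $C$ and $\xi$ as in Proposition 1. With probability at least $1-2\delta$,*
$$\|\tilde v_\psi-v^*\|_{2,\rho}\le\eta,\qquad\rho^\top(v^*-v^\pi)\le\frac{2\sqrt{C_0A}}{1-\gamma}\,\eta,$$
*where, with an absolute implied constant,*
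$$\eta=\frac{2(1+\sqrt A)\,\epsilon}{1-\gamma}+O\left(\frac{(1+\psi)\sqrt A}{(1-\gamma)^{5/4}}\Big(\frac{C_0\,\iota\ln N}{N}\Big)^{1/4}\right).$$

Nothing is assumed about the backups of other representable functions, the values of other policies, or the form of the density ratios. When $A=1$, we have $q^*=v^*$ and can take $x=\phi$. In particular, the error in the example of Section 3 converges to zero.

## 6. Lower Bounds

We next show that both terms of $\eta$ are needed, regardless of the computation available.

**Theorem 4.** *There is an absolute constant $c_1>0$ with the following property. Let $\gamma\ge1/2$, $C_0\ge4$, $N\ge C_0/c_1$, $A=2$ and $\psi=2$. Consider any estimator $v'$ that uses $N$ single transitions from states drawn independently from $\rho$. For each statement below there is a problem with $P(\cdot\mid s,a)\le C_0\rho$ on which the stated error occurs with probability at least $1/4$.*

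*(a) Both $v^*$ and $q^*$ are representable, $D=O(\sqrt{N/C_0})$, and*
$$\|v'-v^*\|_{1,\rho}\ge\frac{c_1}{(1-\gamma)\ln(N/C_0)}\Big(\frac{C_0}{N}\Big)^{1/4}.$$

*(b) For a given $\epsilon\in(0,1]$, $v^*$ is representable, $q^*$ is within $\epsilon$ of $\mathcal Q(\psi)$, and*
$$\|v'-v^*\|_{1,\rho}\ge\frac{\epsilon}{32(1-\gamma)}.$$

For two actions and constant $\psi\geq2$, the value bound of Corollary 3 is therefore minimax optimal up to logarithms and a factor $(1-\gamma)^{-1/4}$ in the statistical term. Part (b) also shows that state features alone cannot suffice with single transitions. A term of order $\epsilon_b/(1-\gamma)$ is unavoidable in Theorem 2.

## 7. Conclusion and Related Work

We have shown that an error bound of the RALP form can be achieved in polynomial time from one noisy transition per state. The sample size is logarithmic in the number of features and has nearly optimal dependence on accuracy and coverage.

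The forecasting tools come from earlier work. Choosing forecasts so that a mixture of tests cannot gain is defensive forecasting (Vovk et al., 2005). Calibration on many subpopulations is due to Hébert-Johnson et al. (2018), and Noarov et al. (2023) treat vector outcomes. Condition (2) is a form of forecast hedging (Foster & Hart, 2021) and an expected variational inequality (Zhang et al., 2025). The step from calibration to squared error is closely related to the analysis of Globus-Harris et al. (2023). Our contribution is to restrict the forecasts to distributions on later samples, to reuse those distributions as test weightings, and to derive the resulting bounds.

Several ideas in reinforcement learning are also related. The stability of (3) is that of averagers (Gordon, 1995). Models that are accurate only for selected value functions were proposed by Farahmand et al. (2017) and Grimm et al. (2020). Joint linearity of $v^*$ and $q^*$ was studied in the online setting by Du et al. (2021). Assumption 1 resembles the core-state conditions of Lakshminarayanan et al. (2018) and Shariff & Szepesvári (2020). Those methods, like the methods of Mhammedi et al. (2024), need a model or repeated simulation from the same state. Amortila et al. (2024) prevent coverage from amplifying misspecification by a different regression method.

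Some issues remain open. Splitting the sample into blocks costs the factor $(1-\gamma)^{-1/4}$, and we have not determined the optimal dependence on $A$ or $\psi$. The method needs valid values of $C$ and $\xi$, and the policy bound does contain a factor $\sqrt{C_0}$. Weaker coverage conditions would be valuable, although ordinary concentrability is known to be insufficient for offline policy learning (Foster et al., 2022). Finally, the running time is a polynomial of high degree, and we have not evaluated the method experimentally.

## References

- Amortila, P., Cao, T., and Krishnamurthy, A. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.
- Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- de Farias, D. P. and Van Roy, B. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.
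- Du, S., Kakade, S., Lee, J., Lovett, S., Mahajan, G., Sun, W., and Wang, R. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.
- Farahmand, A., Barreto, A., and Nikovski, D. Value-aware loss function for model-based reinforcement learning. *AISTATS*, 2017.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Foster, D. P. and Hart, S. Forecast hedging and calibration. *Journal of Political Economy*, 2021.
- Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. Multicalibration as boosting for regression. *ICML*, 2023.
- Gordon, G. Stable function approximation in dynamic programming. *ICML*, 1995.
- Grimm, C., Barreto, A., Singh, S., and Silver, D. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.
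- Hao, B., Duan, Y., Lattimore, T., Szepesvári, C., and Wang, M. Sparse feature selection makes batch reinforcement learning more sample efficient. *ICML*, 2021.
- Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- Lakshminarayanan, C., Bhatnagar, S., and Szepesvári, C. A linearly relaxed approximate linear program for Markov decision processes. *IEEE Transactions on Automatic Control*, 2018.
- Mhammedi, Z., Foster, D. J., and Rakhlin, A. The power of resets in online reinforcement learning. *NeurIPS*, 2024.
- Noarov, G., Ramalingam, R., Roth, A., and Xie, S. High-dimensional prediction for sequential decision making. arXiv preprint, 2023.
- Pazis, J. and Parr, R. Sample complexity and performance bounds for non-parametric approximate linear programming. *AAAI*, 2013.
- Petrik, M., Taylor, G., Parr, R., and Zilberstein, S. Feature selection using regularization in approximate linear programs for Markov decision processes. *ICML*, 2010. arXiv:1005.1860.
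- Shariff, R. and Szepesvári, C. Efficient planning in large MDPs with weak linear function approximation. *NeurIPS*, 2020.
- Taylor, G. and Parr, R. Value function approximation in noisy environments using locally smoothed regularized approximate linear programs. *UAI*, 2012.
- Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.
- Xie, T. and Jiang, N. Batch value-function approximation with only realizability. *ICML*, 2021.
- Zhan, W., Huang, B., Huang, A., Jiang, N., and Lee, J. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.
- Zhang, B. H., Anagnostides, I., Tewolde, E., Berker, R. E., Farina, G., Conitzer, V., and Sandholm, T. Expected variational inequalities. *ICML*, 2025.
- Zheng, Z. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

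## A. Proofs

### A.1. Sampling Bounds

We condition throughout on the sampled states and their features. For a block $S_t=(s_1,\dots,s_M)$ and $g\in G_t$, let $\langle\cdot\rangle_g$ denote the following average. Choose $j$ with probability $g_j$, choose $a$ uniformly, and choose $\omega$ uniformly among the $J$ forecasts made for $(s_j,a)$.

**Lemma 5 (Calibration).** *Under Assumption 1, with probability at least $1-\delta$, for all $t\le T$, $g\in G_t$ and coordinates $\alpha,\beta$,*
$$\big|\langle z_\alpha(\omega)\,(\bar y-m(\omega))_\beta\rangle_g\big|\le\zeta:=24\sqrt{C\iota/M}.$$

*Proof.* Fix a block and condition on the transitions of the earlier blocks. This fixes $G_t$, and there are at most $2MAD^2$ tests. The weights and forecasts at step $j$ depend only on earlier transitions. Since the scores are affine in $y$, the conditional mean of $X_{k,j}$ is
$$\bar X_{k,j}=\frac1{AJ}\sum_{a}\sum_{i}h_k\big(\omega_i^a,\bar y(s_j,a)\big).$$

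Assumption 1 gives $\bar y(s_j,a)\in m(\Omega)$. By (2), each step therefore multiplies the conditional expectation of $\sum_kW_k$ by at most $1+1/M$. The final total weight has expectation at most $2eMAD^2$. All weights are positive. By Markov's inequality, every final weight is at most $e^\iota$, except with probability $2eMAD^2e^{-\iota}$.

We have $\ln(1+\tau)\ge\tau-\tau^2$ for $|\tau|\le1/2$, and $\sum_j(g_j^k)^2\le C/M$. Thus $\ln W_k\le\iota$ implies
$$\sum_jg^k_jX_{k,j}\le\frac\iota\lambda+\frac{\lambda C}{M}=2\sqrt{C\iota/M}.$$
The variable $g^k_jX_{k,j}$ lies in an interval of length $2g^k_j$. By the Azuma–Hoeffding inequality, for each test,
$$\sum_jg^k_j(\bar X_{k,j}-X_{k,j})\le\sqrt{2C\iota/M}$$
except with probability $e^{-\iota}$.

Adding the two bounds gives $\sum_jg_j^k\bar X_{k,j}\le4\sqrt{C\iota/M}$. The left side equals $\frac\sigma6\langle z_\alpha(\bar y-m)_\beta\rangle_{g^k}$, and both signs are tested. The failure probability over all blocks is at most $2(e+1)TMAD^2e^{-\iota}\le\delta$. ∎

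For $v=w_0+w^\top\phi$, define $b=(1,\gamma w)$ and $\ell_v(y)=\gamma w_0+b^\top y$. Then $\ell_v(\bar y(s,a))=L_av(s)$. The error of the forecast backup is
$$e_v(s,a)=\ell_v(m(\tilde\omega_{s,a}))-L_av(s).$$

**Lemma 6 (Backup Accuracy).** *On the event of Lemma 5, for all $\psi\ge0$, $v\in\mathcal M(\psi)$, $t\le T$ and $g\in G_t$,*
$$\|e_v\|_g\le\epsilon_b(v,\psi)+14(1+\psi)(C\iota/M)^{1/4}.$$

*Proof.* Let $q=\theta_0+\theta^\top x$ minimize $\|q-L_\cdot v\|_g$ over $\mathcal Q(\psi)$. Because $\theta_0$ is unrestricted, $\langle q-\ell_v(\bar y)\rangle_g=0$. Both $\|\theta\|_1$ and $\|b\|_1$ are at most $1+\psi$, so
$$|\gamma w_0-\theta_0|=|\langle\theta^\top x-b^\top\bar y\rangle_g|\le2(1+\psi).$$
Write $F=\ell_v(m(\omega))$ and $Y=\ell_v(\bar y)$. Then
$$F-q=(\gamma w_0-\theta_0,\,-\theta,\,b)^\top z(\omega),\qquad F-Y=b^\top(m(\omega)-\bar y).$$
The first coefficient vector has $L_1$ norm at most $4(1+\psi)$. Lemma 5 now gives
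$$\langle(F-q)(F-Y)\rangle_g\le4(1+\psi)^2\zeta.$$
From the identity $(F-Y)^2=(q-Y)^2-(F-q)^2+2(F-q)(F-Y)$, we obtain
$$\langle(F-Y)^2\rangle_g\le\epsilon_b(v,\psi)^2+192(1+\psi)^2\sqrt{C\iota/M}.$$
Since $F$ is affine in $\omega$, Jensen's inequality gives $\|e_v\|_g^2\le\langle(F-Y)^2\rangle_g$. The claim follows by taking square roots. ∎

**Proof of Theorem 2.** Work on the event of Lemma 5. Fix $\psi$ and $v\in\mathcal M(\psi)$, and let $\epsilon_v=\|v-v^*\|_\infty$. Set $\hat q=0$ on $S_{T+1}$. Backward induction shows that the solution of (3) is its least feasible point, so $\hat v=\max_a\hat q(\cdot,a)$ on every block. Define
$$R_t=\max_{g\in G_t}\Big(\sum_jg_j\max_a|\hat q(s_j,a)-q^*(s_j,a)|^2\Big)^{1/2},$$
where $s_j$ ranges over $S_t$. Then $R_{T+1}\le1/(1-\gamma)$.

*Proof of (7).* Let $t\le T$, $s\in S_t$ and $p=\tilde p_{s,a}$. The definition of $m$ gives
$$\tilde r_{s,a}+\gamma p^\top v-L_av(s)=e_v(s,a)-\gamma w^\top\tilde u_{s,a}.$$
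Therefore
$$\begin{aligned}\hat q(s,a)-q^*(s,a)={}&e_v(s,a)-\gamma w^\top\tilde u_{s,a}+\gamma p^\top(v^*-v)\\&+\gamma P_a(v-v^*)(s)+\gamma p^\top(\hat v-v^*).\end{aligned}$$
By construction $p\in G_{t+1}$. Since $|\hat v-v^*|\le\max_a|\hat q-q^*|$, Jensen's inequality gives $|p^\top(\hat v-v^*)|\le R_{t+1}$. Hence
$$|\hat q(s,a)-q^*(s,a)|\le|e_v(s,a)|+\gamma\psi\xi+2\gamma\epsilon_v+\gamma R_{t+1}.$$
Using $\max_ae_v^2\le\sum_ae_v^2$ and the triangle inequality,
$$R_t\le\sqrt A\max_{g\in G_t}\|e_v\|_g+\gamma\psi\xi+2\gamma\epsilon_v+\gamma R_{t+1}.$$
Applying Lemma 6 and unrolling the recursion yields
$$\|\hat v-v^*\|_{2,\bar\rho}\le R_1\le\frac{2\gamma\epsilon_v+E}{1-\gamma}.\tag{9}$$

*Proof of (8).* On $S_1$, the fit (4) is a Euclidean projection onto a closed convex set that contains $v$. Thus
$$\|\tilde v_\psi-v\|_{2,\bar\rho}\le\|\hat v-v\|_{2,\bar\rho}\le R_1+\epsilon_v.$$
Assumption 2 applies to $\tilde v_\psi-v\in\mathcal M(2\psi)$, so
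$$\|\tilde v_\psi-v^*\|_{2,\rho}\le R_1+2\epsilon_v+\epsilon_c(\psi).$$
Together with (9), this is (8). The running time is established in Appendix B. ∎

### A.2. Sampling Guarantees

**Proof of Proposition 1.** *Assumption 1.* Fix an action and condition on one state $s\in S_t$. Let $\nu$ be as in (5), and let $\varrho=d\nu/d\mu\le C_0$. The states $s_1,\dots,s_M$ of $S_{t+1}$ are independent of $s$. By the multiplicative Chernoff bound, $\sum_j\varrho(s_j)\ge M/2$ except with probability $e^{-M/(8C_0)}\le e^{-\iota}$.

For each feature $i$, the variables $\varrho(s_j)(\phi_i(s_j)-\mathbb E_\nu\phi_i)$ have mean zero, magnitude at most $2C_0$, and variance at most $C_0$. By Bernstein's inequality, except with probability $2e^{-\iota}$, their average has magnitude at most
$$\sqrt{\frac{2C_0\iota}{M}}+\frac{4C_0\iota}{3M}\le2\sqrt{\frac{C_0\iota}{M}}.$$
The weights $p_j=\varrho(s_j)/\sum_l\varrho(s_l)$ then belong to $\Delta_{2C_0}$ and satisfy
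$$\|\Phi_{t+1}^\top p-\mathbb E_\nu\phi\|_\infty\le4\sqrt{C_0\iota/M}.$$
The failure probability over all sampled states and actions is at most $NA(1+2d)e^{-\iota}$.

*Assumption 2.* Let $\zeta_0=\sqrt{2\iota/M}\le1$. By Hoeffding's inequality, except with probability $2D^2e^{-\iota}$, all first and second moments of $\phi$ under $\rho$ and $\bar\rho$ differ by at most $\zeta_0$. When $x$ is a fixed feature map, this union bound also covers its moments under a uniform action.

The covariance entries then differ by at most $3\zeta_0$. For $f\in\mathcal M(2\psi)$, the two means differ by at most $2\psi\zeta_0$. The two standard deviations differ by at most $\sqrt{12\psi^2\zeta_0}$. The $L_2$ norm of $f$ is the Euclidean length of the vector formed by its mean and standard deviation. The two norms therefore differ by at most $4\psi\sqrt{\zeta_0}\le5\psi(\iota/M)^{1/4}$. The failure probabilities sum to at most $\delta$.

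*The two cases.* In case (a), take $\nu=P(\cdot\mid s,a)$. In case (b), draw $s'\sim P(\cdot\mid s,a)$, and then draw a state from $\mu$ conditioned on the ball of radius $c$ around $s'$. The law $\nu$ of this state is at most $C_0\mu$, and each feature changes by at most $cK_\phi$. ∎

**Proof of Corollary 3.** Apply Proposition 1, and then Theorem 2 to a best approximation $v$ of $v^*$. By (6), $\epsilon_b(v,\psi)\le2\epsilon$. Moreover,
$$\gamma^T\le1/N,\qquad \xi=O\big((C_0\iota/M)^{1/4}\big),\qquad \frac1M=O\Big(\frac{\ln N}{(1-\gamma)N}\Big).$$
Substitution in (8) gives the value bound.

For the policy, note that $\|\hat q-q^*\|_{\bar\rho}\le R_1$. Repeat the proof of (8) with $\mathcal Q(\psi)$ and the moments of $x$. With actions drawn uniformly, this gives
$$\|\tilde q-q^*\|_{2,\rho\times\mathrm{unif}}\le R_1+2\epsilon+\epsilon_c(1+\psi)\le\eta.$$
The normalized discounted occupancy $\rho_\pi$ of $\pi$ started from $\rho$ satisfies $\rho_\pi\le C_0\rho$. The performance difference identity, greediness, and Jensen's inequality give
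$$(1-\gamma)\rho^\top(v^*-v^\pi)=\mathbb E_{\rho_\pi}[v^*(s)-q^*(s,\pi(s))]\le2\,\mathbb E_{\rho_\pi}\max_a|\tilde q-q^*|\le2\sqrt{C_0A}\,\eta.\qquad∎$$

### A.3. Lower Bounds

Part (a) uses the moment-matching method of Cai & Low (2011). Their Lemma 1, together with Bernstein's bound on polynomial approximation of $|t|$, gives the following fact. There is an absolute $c_2>0$ such that, for every even $k\geq2$, two distributions on $[-1,1]$ have the same first $k$ moments while their mean absolute values differ by at least $c_2/k$.

**Proof of Theorem 4(a).** Let $K$ be the least power of two with $K^2\ge8N/C_0$, and let $\tau=K^{-1/2}$. The states are $s_0$ and the pairs $(j,o)\in\{1,\dots,K\}\times\{0,1\}$. The actions are $\pm1$. The distribution $\rho$ spreads mass $2/C_0$ uniformly over the pairs and puts the remainder on $s_0$.

The MDP has an unknown parameter $Z\in[-1,1]^K$. State $s_0$ has reward zero and moves to a uniform pair. State $(j,o)$ has reward $o$. Under action $a$ it moves to $(j',o')$, where $j'$ is uniform and, independently, $\Pr(o'=1)=(1+a\tau Z_j)/2$. Thus $P(\cdot\mid s,a)\le C_0\rho$. The Bellman equation is solved by
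$$v^*(s_0)=\kappa,\qquad v^*(j,o)=\kappa+o+\tfrac{\gamma\tau}{2}|Z_j|,\qquad q^*((j,o),a)=\kappa+o+\tfrac{\gamma\tau}{2}aZ_j,$$
where
$$\kappa=\frac{\gamma+\gamma^2\tau\bar Z}{2(1-\gamma)},\qquad\bar Z=\frac1K\sum_j|Z_j|.$$

Let $\phi$ consist of $o$ and the $K$ Walsh functions $\chi(j)$. Let $x$ consist of $o$ and the functions $a\chi(j)$. All features vanish at $s_0$. By Parseval's identity, the Walsh coefficients of a function bounded by one have $L_1$ norm at most $\sqrt K$. Hence $v^*\in\mathcal M(2)$ and $q^*\in\mathcal Q(2)$.

Let $k$ be the least even integer with $k\ge\log_2K+3$. Draw the $Z_j$ independently from one of the two moment-matching distributions. Condition on the sampled states and actions, and let $N_j$ count the sampled states with first coordinate $j$. The information about $Z_j$ consists of the $N_j$ signs $Y_i=a_i(2o_i'-1)$, which have conditional mean $\tau Z_j$. Their mixture density relative to uniform signs is
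$$\sum_{I\subseteq\{1,\dots,N_j\}}\tau^{|I|}\,\mathbb E\big[Z_j^{|I|}\big]\prod_{i\in I}Y_i.$$
By orthogonality, the total variation distance between the two mixtures satisfies
$$\mathrm{TV}_j^2\le\sum_{l>k}\binom{N_j}{l}\tau^{2l}.$$
Since $\mathbb E\binom{N_j}{l}\le(2N/(C_0K))^l$, we get $\mathbb E\,\mathrm{TV}_j^2\le\sum_{l>k}4^{-l}\le4^{-k}$. The two laws of the whole sample are therefore within total variation $K2^{-k}\le1/8$.

For sufficiently large $N/C_0$, Chebyshev's inequality puts $\bar Z$ within $c_2/(4k)$ of its mean with probability at least $7/8$ under each prior. On these events, the values of $v^*(s_0)$ lie in two intervals separated by at least
$$\Gamma=\frac{\gamma^2\tau c_2}{4k(1-\gamma)}.$$
An estimate of $v^*(s_0)$ with error less than $\Gamma/2$ then identifies the prior. The two probabilities of an error of at least $\Gamma/2$ must thus sum to at least $1-1/8-2/8>1/2$. So some $Z$ yields such an error with probability at least $1/4$. The claim follows from $\rho(s_0)\ge1/2$, $\tau=\Theta((C_0/N)^{1/4})$ and $k=O(\ln(N/C_0))$. ∎

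**Proof of Theorem 4(b).** Take $8N^2$ ordinary states, a winning state, and a losing state. Let $\rho$ give mass $1/3$ to each of these three classes, uniformly within the first. The winning state has reward $\epsilon$, and all other rewards are zero. The winning and losing states move to a uniform ordinary state. The features $\phi$ are the indicators of the winning and losing states, and $x=0$.

In the first model, each action at an ordinary state wins or loses with equal probability. In the second, each ordinary state has an independent, uniformly chosen action that always wins, and the other action always loses. Both models satisfy $P(\cdot\mid s,a)\le3\rho$. Their samples can be coupled to agree unless an ordinary state is sampled twice, which has probability at most $1/8$.

The optimal value of an ordinary state is $V_0=\gamma p\epsilon/(1-\gamma^2)$, with $p=1/2$ in the first model and $p=1$ in the second. The winning and losing states have values $\epsilon+\gamma V_0$ and $\gamma V_0$. Since $(1-\gamma)V_0\le\epsilon/2$, we have $v^*\in\mathcal M(1)$. The function $q^*$ takes values in $[\gamma^2V_0,\epsilon+\gamma V_0]$, an interval of length at most $3\epsilon/2$. It is therefore within $\epsilon$ of a constant.

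At every state, the optimal values of the two models differ by at least
$$\frac{\gamma^2\epsilon}{2(1-\gamma^2)}\ge\frac{\epsilon}{16(1-\gamma)}.$$
An estimate with $L_1(\rho)$ error less than half of this identifies the model. The two failure probabilities thus sum to at least $7/8$, which proves the claim. ∎

## B. Computing the Forecasts

We achieve (2) by the online gradient method of Zinkevich (2003). Fix the current state, the action, and the test weights. The weighted score has the form
$$\frac{\sum_kW_k\lambda g_j^kh_k(\omega,y)}{\sum_kW_k}=f(\omega)^\top(y-m(\omega)).$$
Here $\|f(\omega)\|_1\le1/6$, because $\lambda g_j^k\le1/2$ and $|z_\alpha|\le2$. Split $f=(f_r,f_\phi)$ into its reward and feature coordinates. Since $m$ is linear, the weighted score at $y=m(\omega')$ equals $U(\omega)^\top(\omega'-\omega)$, where
$$U(\omega)=\big(f_r,\ \Phi_{t+1}f_\phi,\ f_\phi\big),\qquad\|U(\omega)\|_2^2\le\frac{M+1}{36}\le M.$$
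The squared Euclidean diameter of $\Omega$ is at most $3+4d\le8d$.

Start from any $\omega_1\in\Omega$, and let $\omega_{i+1}$ be the Euclidean projection of $\omega_i+M^{-2}U(\omega_i)$ onto $\Omega$. For every $\omega'\in\Omega$, nonexpansiveness of the projection gives
$$\|\omega_{i+1}-\omega'\|_2^2\le\|\omega_i-\omega'\|_2^2-2M^{-2}U(\omega_i)^\top(\omega'-\omega_i)+M^{-3}.$$
Summing over $J=8dM^3$ steps yields
$$\frac1J\sum_{i=1}^JU(\omega_i)^\top(\omega'-\omega_i)\le\frac{4dM^2}{J}+\frac1{2M}=\frac1M,$$
which is (2).

The projection clips $\hat r$ and $u$ to their intervals. For $p$, it subtracts a common threshold, found by sorting, and clips to $[0,C/M]$. There are at most $2MAD^2$ tests per block and at most $NA$ calls to this routine. Constructing (3) and solving it by backward induction therefore takes a number of arithmetic operations polynomial in $N$, $A$ and $D$.
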